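\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\Large\textbf{VaR at All Levels: Short Proofs for One-Sided Risks}}
\author{Claude}
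\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Mohammed (2025) proved that non-negative risks whose Value-at-Risk (VaR) is
sub-additive at every level must be co-monotonic, even when their means are
infinite. The existing proofs rest on a characterization of co-monotonicity,
either by convex order or by additivity of expected shortfall. We give a proof
that needs neither. Tonelli's theorem expresses $\E[e^{-S}]$, where $S$ is the
aggregate, as an integral of the joint distribution function, and the result
follows by comparing signs in one identity. We also prove Mohammed's
super-additivity criterion for non-negative risks directly, and remove the
continuity assumption from its simplex dominance form. A separate short argument
gives the sub-additivity theorem for risks with integrable negative parts, an
extension due to Chen, Lin and Wang (2026).
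\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Motivation and related literature}

The VaR of a co-monotonic portfolio is the sum of the VaRs of its components
\citep{Dhaene2002}. Can some other dependence structure require no more capital
than this sum, whatever the confidence level? \citet{Imamura2026} answered in the
negative for integrable risks. They compare means to show that the aggregate has
the law of the co-monotonic sum. They then invoke the theorem that a sum which is
maximal in convex order, for given integrable margins, comes from a co-monotonic
vector \citep{Cheung2008,Cheung2010,Mao2011}.

The impossibility theorem of \citet[Theorem~2.4]{Mohammed2025} gives the same
answer for non-negative risks with arbitrary tails.\footnote{Numbers refer to the
revised arXiv version of that paper.} Its proof conditions on the aggregate being
at most $k$, checks that sub-additivity survives the conditioning, applies the
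Imamura--Kato theorem and lets $k\to\infty$. In the opposite direction,
\citet[Theorem~3.9]{Mohammed2025} gives a sufficient condition for
super-additivity at every level.

The shortest earlier proof of the impossibility theorem that we know is that of
\citet[Proposition~1 and Remark~2]{ChenLinWang2026}, which assumes only that the
negative parts are integrable. It is written for the mirror-image statement and
uses three results: sub-additivity of expected shortfall (ES), the description of
its equality case as $p$-concentration \citep[Theorem~5]{Wang2021}, and the fact
that $p$-concentration for all $p$ implies co-monotonicity
\citep[Theorem~4]{Wang2021}. The second is needed beyond the finite-mean setting
in which it was stated. In each of these proofs, the passage from the aggregate to
the joint law is made by an imported theorem.

\subsection{Contributions}

First, and principally, we prove the impossibility theorem for non-negative risks
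from the definitions (Theorem~\ref{thm:sub}). The proof is the single identity
\eqref{eq:key}. One side is a weighted distance from the joint distribution
function to the Fr\'echet upper bound, and sub-additivity makes the other side
non-positive. Table~\ref{tab:proofs} compares this with the earlier routes.

Second, we prove the super-additivity criterion for non-negative risks with one
chain of inequalities for each of its two forms (Theorem~\ref{thm:super}). The
original proof is already short, so the saving is smaller here. Two intermediate
lemmas disappear, and so does the assumption of continuous margins.

Third, we give a direct proof of the extension by \citet{ChenLinWang2026} to risks
with integrable negative parts (Theorem~\ref{thm:general}). This covers finite
lower endpoints and the Imamura--Kato theorem as well.

\begin{table}[htb]
\centering\small
\begin{tabular}{@{}L{3.2cm}L{5.1cm}L{6.2cm}@{}}
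\toprule
Proof & Steps & Results used \\
\midrule
\citet{Mohammed2025} & Condition on $\{S\le k\}$, transfer the hypothesis, pass to
the limit & Imamura--Kato theorem, hence the convex-order characterization of
co-monotonicity \\ \addlinespace
\citet{ChenLinWang2026} & Integrate to ES, obtain $p$-concentration, combine all
levels & Sub-additivity of ES; Theorems~4 and~5 of \citet{Wang2021} \\ \addlinespace
Theorem~\ref{thm:sub} & Compare signs in \eqref{eq:key} & Tonelli's theorem \\
\bottomrule
\end{tabular}
\caption{Three proofs that VaR sub-additive non-negative risks are co-monotonic.
All three use the elementary properties of quantiles.}
\label{tab:proofs}
\end{table}

The ingredients of \eqref{eq:key} are classical. For the formula linking a Laplace
transform to a distribution function see \citet{Lin2020}, and for the related
comparison of products under orthant orders see \citet[Section~6.G]{Shaked2007}.
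Deducing that two ordered distribution functions coincide from one integral is the
way \citet{Lehmann1966} used Hoeffding's covariance identity. Closest in spirit are
\citet{Cheung2010} and \citet{Cheung2015}, who show under moment conditions that a
single expected utility of the sum can detect co-monotonicity. Our contribution is
to observe that, for non-negative risks, the bounded test function $e^{-s}$ settles
the VaR question outright.

\subsection{Setting, notation and preliminaries}

Let $\XX=(X_1,\dots,X_n)$ be a random vector in $\RR^n$ with aggregate
$S=\sum_iX_i$. We write $F$, with a subscript, for a cumulative distribution
function (CDF), and put $z_+=\max\{z,0\}$. Vectors are ordered componentwise. For
$p\in(0,1)$ and $\xx\in\RR^n$, set
\[
\VaR_p[Z]=\inf\{z:F_Z(z)\ge p\},\qquad
t(p)=\sum_{i=1}^n\VaR_p[X_i],\qquad
M(\xx)=\min_{i}F_{X_i}(x_i).
\]
Since $\{\XX\le\xx\}\subseteq\{X_i\le x_i\}$ for each $i$, we always have
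$F_{\XX}\le M$.

\begin{definition}
The vector $\XX$ is \emph{VaR sub-additive} if $\VaR_p[S]\le t(p)$ for every
$p\in(0,1)$. Replacing $\le$ by $\ge$ or by $=$ defines \emph{VaR super-additive}
and \emph{VaR additive}. It is \emph{co-monotonic} if $F_{\XX}=M$.
\end{definition}

Right-continuity of $F_Z$ gives the usual equivalence
\begin{equation}
\label{eq:inverse}
\VaR_p[Z]\le z\quad\Longleftrightarrow\quad p\le F_Z(z).
\end{equation}
It shows that $p\mapsto\VaR_p[Z]$, and hence $t$, is non-decreasing and
left-continuous. Let $U$ be uniform on $(0,1)$ and put
$\XX^c=(\VaR_U[X_1],\dots,\VaR_U[X_n])$, a vector with aggregate $t(U)$. The next
two facts are textbook material, proved here for completeness.

\begin{lemma}
\label{lm:quantile}
\emph{(i)} $\VaR_U[Z]\eqd Z$ for every random variable $Z$, and $\XX^c$ has CDF
$M$.

\noindent\emph{(ii)} If $g:(0,1)\to\RR$ is non-decreasing and left-continuous, then
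$\VaR_p[g(U)]=g(p)$.
\end{lemma}

\begin{proof}
(i) By \eqref{eq:inverse}, $\{\VaR_U[Z]\le z\}=\{U\le F_Z(z)\}$ and
$\{\XX^c\le\xx\}=\{U\le M(\xx)\}$.

(ii) Monotonicity gives $\P(g(U)\le g(p))\ge p$. If $z<g(p)$, then $z<g(q)$ for
some $q<p$, so $\P(g(U)\le z)\le q<p$.
\end{proof}

Sections~\ref{sec:sub}, \ref{sec:super} and~\ref{sec:general} contain the three
contributions in turn, and Section~\ref{sec:conclusions} concludes.

\section{VaR sub-additivity}
\label{sec:sub}

The following is Theorem~2.4 of \citet{Mohammed2025}. That paper also assumes that
each margin is non-degenerate with lower endpoint exactly $0$, which we do not
need.

\begin{theorem}
\label{thm:sub}
For non-negative $X_1,\dots,X_n$, with no moment assumption, the following are
equivalent:
\begin{itemize}
\item[(i)] $\XX$ is VaR sub-additive;
\item[(ii)] $\XX$ is VaR additive;
\item[(iii)] $\XX$ is co-monotonic.
\end{itemize}
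Consequently, if $\VaR_p[S]<t(p)$ at some level $p$, then $\VaR_q[S]>t(q)$ at some
level $q$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(iii). For every $\yy\in[0,\infty)^n$,
\[
e^{-\sum_iy_i}=\int_{[0,\infty)^n}\mathbf 1_{\{\yy\le\xx\}}\,e^{-\sum_ix_i}\dd\xx .
\]
Substitute $\yy=\XX^c$ and $\yy=\XX$, take expectations, which lie in $[0,1]$, and
subtract. By Tonelli's theorem and Lemma~\ref{lm:quantile}(i),
\begin{equation}
\label{eq:key}
\int_{[0,\infty)^n}\bigl(M(\xx)-F_{\XX}(\xx)\bigr)\,e^{-\sum_ix_i}\dd\xx
\;=\;\E\bigl[e^{-t(U)}-e^{-\VaR_U[S]}\bigr].
\end{equation}
Under (i) the right side is at most $0$, while the integrand on the left is
non-negative. Hence $F_{\XX}=M$ almost everywhere on $[0,\infty)^n$, and then
everywhere on it, because CDFs are continuous from above. Outside $[0,\infty)^n$
both functions vanish.

(iii)$\Rightarrow$(ii). The vectors $\XX$ and $\XX^c$ have the same CDF, so
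$S\eqd t(U)$, and $\VaR_p[S]=t(p)$ by Lemma~\ref{lm:quantile}(ii).

(ii)$\Rightarrow$(i) is trivial. Finally, if $\VaR_p[S]<t(p)$ for some $p$, then
(ii) fails, and therefore so does (i).
\end{proof}

\begin{remark}
Three properties of $e^{-s}$ are at work. It is decreasing, so it respects the
ordering of quantiles. It turns sums into products, so its expectation involves the
whole joint CDF. It is bounded on $[0,\infty)$, so no truncation is required.
\end{remark}

Identity \eqref{eq:key} holds for every non-negative vector. It therefore also
quantifies the observation in \citet[Corollary~2.6]{Mohammed2025} that, without
co-monotonicity, diversification is penalized on a set of levels of positive
measure.

\begin{corollary}
\label{cor:measure}
Let $X_1,\dots,X_n$ be non-negative and let $D$ be the left side of
\eqref{eq:key}. The set $\{p\in(0,1):\VaR_p[S]>t(p)\}$ has Lebesgue measure at
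least $D$, and $D>0$ unless $\XX$ is co-monotonic.
\end{corollary}

\begin{proof}
The difference $e^{-t(p)}-e^{-\VaR_p[S]}$ is at most $1$ on this set and at most
$0$ elsewhere. We saw above that $D=0$ forces $F_{\XX}=M$.
\end{proof}

\section{VaR super-additivity}
\label{sec:super}

We recall the conditions introduced by \citet{Mohammed2025}, with the conventions
$\log0=-\infty$ and $0\log0=0$.

\begin{definition}
A non-negative vector $\XX$ is \emph{negative simplex dependent} (NSD) if
$F_S(s)\le\prod_iF_{X_i}(s)$ for all $s\ge0$. Its margins satisfy the
\emph{quantile-simplex condition} if
\begin{equation}
\label{eq:QS}
\prod_{i=1}^nF_{X_i}(t(q))\le q\qquad\text{for all }q\in(0,1).
\end{equation}
They satisfy \emph{simplex dominance} if
\begin{equation}
\label{eq:SD}
s\sum_{i=1}^n\log F_{X_i}(s)\le\sum_{i=1}^nx_i\log F_{X_i}(x_i)
\qquad\text{for all }\xx\in[0,\infty)^n,\quad s=\sum_{i=1}^nx_i .
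\end{equation}
\end{definition}

Theorem~3.9 of that paper is the next statement, with continuous margins required
in the case of \eqref{eq:SD}.

\begin{theorem}
\label{thm:super}
A non-negative NSD vector whose margins satisfy \eqref{eq:QS} or \eqref{eq:SD} is
VaR super-additive.
\end{theorem}

\begin{proof}
Fix $p\in(0,1)$. As $\VaR_p[S]\ge0$, it suffices by \eqref{eq:inverse} to show that
$F_S(s)<p$ whenever $0<s<t(p)$.

Under \eqref{eq:QS}, use left-continuity to choose $q<p$ with $s\le t(q)$. Then
\[
F_S(s)\le\prod_iF_{X_i}(s)\le\prod_iF_{X_i}(t(q))\le q<p .
\]

Under \eqref{eq:SD}, put $x_i=s\,\VaR_p[X_i]/t(p)$, so that $\sum_ix_i=s$. If
$x_i>0$, then $x_i<\VaR_p[X_i]$ and hence $F_{X_i}(x_i)<p$. Dividing \eqref{eq:SD}
by $s$ and exponentiating, we get
\[
F_S(s)\le\prod_iF_{X_i}(s)\le\prod_{i:\,x_i>0}F_{X_i}(x_i)^{x_i/s}<p .\qedhere
\]
\end{proof}

\begin{remark}
The first chain is Mohammed's argument in condensed form. The second differs from
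it by evaluating \eqref{eq:SD} below the quantiles. The original evaluates it at
the quantiles and uses $F_{X_i}(\VaR_p[X_i])=p$ to deduce \eqref{eq:QS}. With atoms
that deduction can fail. Take independent risks, which are NSD, with
$F_{X_i}(x)=e^{-1/(1+x)}$ for $x\ge0$. Then $x\log F_{X_i}(x)=-x/(1+x)$ is
decreasing, so \eqref{eq:SD} holds and Theorem~\ref{thm:super} applies. Yet for
$q<e^{-n}$ we have $t(q)=0$, and \eqref{eq:QS} is false.
\end{remark}

\section{Risks with general endpoints}
\label{sec:general}

A translation carries Theorem~\ref{thm:sub} to any finite lower endpoints. If an
endpoint is $-\infty$, then $\E[e^{-S}]$ may be infinite, and some restriction is
unavoidable: independent standard Cauchy risks are VaR additive
\citep[Remark~2.5]{Mohammed2025}. The following statement is due to
\citet[Proposition~1 and Remark~2]{ChenLinWang2026}. We prove it by replacing the
exponential with a test function of linear growth.

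\begin{theorem}
\label{thm:general}
If $\E[(-X_i)_+]<\infty$ for every $i$, then VaR sub-additivity, VaR additivity and
co-monotonicity of $\XX$ are equivalent.
\end{theorem}

\begin{proof}
The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) of Theorem~\ref{thm:sub}
did not use non-negativity. So let $\XX$ be VaR sub-additive, fix $\yy\in\RR^n$ and
put $p=M(\yy)$. We must show that $F_{\XX}(\yy)\ge p$. This is clear if
$p\in\{0,1\}$. Otherwise let $x_i=\VaR_p[X_i]$, so that $x_i\le y_i$ by
\eqref{eq:inverse}. Pointwise,
\begin{equation}
\label{eq:hinge}
(t(p)-S)_+\le\sum_i(x_i-X_i)_+ ,
\end{equation}
and the right side is integrable. The differences $x_i-\VaR_U[X_i]$ are all
non-negative when $U\le p$ and all non-positive when $U>p$. With
Lemma~\ref{lm:quantile}(i) and sub-additivity, this gives
\[
\sum_i\E\bigl[(x_i-X_i)_+\bigr]=\E\bigl[(t(p)-t(U))_+\bigr]
\le\E\bigl[(t(p)-S)_+\bigr].
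\]
So \eqref{eq:hinge} is almost surely an equality. On $\{S\le t(p)\}$ it then reads
$\sum_i(x_i-X_i)=\sum_i(x_i-X_i)_+$, which forces $\XX\le\xx\le\yy$. Therefore
$F_{\XX}(\yy)\ge F_S(t(p))\ge p$, the last step because $\VaR_p[S]\le t(p)$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:hinge}, with equality for $\XX^c$, is the lower-tail form of
the classical stop-loss argument for co-monotonic sums
\citep{Kaas2002,Dhaene2002}. Its equality case plays the part that
$p$-concentration \citep{Wang2021} plays in the proof of \citet{ChenLinWang2026}.
The shortcut is to choose $p=M(\yy)$ and to use sub-additivity a second time, at
that level. This yields $F_{\XX}(\yy)$ at once, with no separate treatment of atoms
and no need to combine tail events from different levels.
\end{remark}

The mirror image, which includes risks with finite upper endpoints, follows.

\begin{corollary}
If $\E[(X_i)_+]<\infty$ for every $i$, then VaR super-additivity, VaR additivity
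and co-monotonicity of $\XX$ are equivalent.
\end{corollary}

\begin{proof}
For any $Z$, the function $g(p)=-\lim_{q\downarrow1-p}\VaR_q[Z]$ is non-decreasing
and left-continuous, and it equals $-\VaR_{1-p}[Z]$ outside a countable set. Hence
$g(p)=\VaR_p[-Z]$ by Lemma~\ref{lm:quantile}. If $\XX$ is VaR super-additive, it
follows that $-\XX$ is VaR sub-additive, and so co-monotonic by
Theorem~\ref{thm:general}. Thus $\XX$ has the law of $(-\VaR_U[-X_i])_i$, which
almost surely equals $(\VaR_{1-U}[X_i])_i$ and so has CDF $M$. The other
implications are as before.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Among non-negative vectors with given margins, the co-monotonic law is the only one
that maximizes $\E[e^{-S}]$, because this expectation is an integral of the joint
CDF against a positive density. A VaR sub-additive vector attains the maximum, and
this proves the impossibility theorem. The super-additivity criterion and the
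extension to integrable negative parts also follow directly from the definition of
a quantile. None of the three proofs requires a prior characterization of
co-monotonicity through the aggregate.

\end{document}
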